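# Separating Advertising from a Commission-Setting Marketplace: When Can Both Consumers and Society Gain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proposals to spin off the advertising business of an e-commerce platform promise gains to both consumers and society. We determine when this is possible if the platform chose its commission to maximize profit. We allow any number of sellers and an arbitrary menu of targeting signals, auctions and display rules, with monetary terms indexed to the commission. We assume that sellers share a positive unit cost, that each visitor buys one unit, and that traffic is log-concave in the utility visitors expect. The answer depends on the *take rate*: commissions plus advertising fees as a share of sales before separation. If the commission stays fixed and the take rate is at most $1/e\approx 0.368$, every separation that benefits consumers lowers social welfare. If the marketplace resets its commission after the advertising firm moves, the same holds up to $0.4608\ldots$, a root of $T^3-3T^2-T+1$. Both thresholds are sharp. No positive threshold exists if the marketplace commits to its commission first. If advertising fees can extract the sellers' whole margin, separation benefits neither consumers nor society under any of the three timings.

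## 1. INTRODUCTION

A seller on a large online marketplace pays the platform twice: a commission on each sale, and a fee to appear where shoppers will look. The platform sets the commission. It also decides how shoppers are targeted and how prominent positions are sold. Critics argue that this combination harms consumers and society, and they propose handing the advertising business to an independent firm.

Zhang, Kwark, Raghunathan and Wang (2025) evaluate this proposal with two Hotelling sellers, a second-price auction, a one-parameter family of signals and an exogenous commission. In their model, separation weakly lowers targeting precision, hurts sellers and helps consumers. Social welfare can move either way, depending on click-through rates and the strength of preferences. A regulator faces a harder problem. The effect of separation depends on what the new owner would do, and the regulator does not know which auctions and targeting systems that owner could build.

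We obtain an answer that does not require this knowledge. The menu of advertising designs in our model is arbitrary, provided their monetary terms are indexed to the commission. Sellers may be many, asymmetric and privately informed. Our main restrictions are a common positive unit cost, one purchase per visitor, and log-concave traffic. The key premise is that the integrated platform chose both its design and its commission optimally. It could have adopted any design that an independent firm might choose, together with a higher commission. Its decision not to do so limits the surplus that such a design can create.

Our central result turns this observation into exact thresholds for the platform's take rate. Table 1 reports them. For example, a 15% commission and advertising fees equal to 10% of sales give a take rate of 25%. Under either of the first two timings, a separation that helps consumers must then lower social welfare, whatever the menu of designs.

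| Commission after separation | Take rates at which consumers and society both gain in some market |
|---|---|
| Fixed at its old level | Exactly those above $1/e\approx 0.368$ |
| Reset after the advertising firm moves | Exactly those above $T^*\approx 0.461$ |
| Committed before the advertising firm moves | All |

*Table 1. Summary of Propositions 1 and 3(ii).*

The results also identify what a case for separation must establish. Below the thresholds, a welfare gain requires the independent firm to match consumers better than the platform did, and consumers then do not gain. Separation can serve both goals at low take rates if it deters the marketplace from charging a high commission. That route closes when advertising fees can extract the sellers' whole margin.

## 2. LITERATURE REVIEW

One stream of research studies platforms that sell prominence to price-setting sellers. Long, Jerath and Sarvary (2022) examine a marketplace that learns about sellers from their bids. Bergemann, Bonatti and Wu (2024) derive an optimal advertising mechanism and its effect on product prices. Janssen et al. (2026) study how a platform uses consumer data to fill sponsored positions. Bar-Isaac and Shelegia (2025) show that adding a commission to an advertising auction creates double marginalization, and Achim (2026) shows that the commission rises as consumers bypass sponsored listings. These papers keep both revenue sources, where present, under one owner. We take the question of separation from Zhang et al. (2025), along with the comparison between two owners of the same technology. Unlike them, we make the commission a choice and leave the technology unspecified. Our results do not rely on their equilibrium formulas.

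A second stream studies how a platform's fees bias its design. The closest framework is that of Teh (2022), who summarizes a design by the value and the seller markup it generates and compares the platform's choice with a planner's. We adopt this reduction and add advertising revenue as a third coordinate. Our comparison is between two ownership structures, and our bounds hold uniformly over menus of designs.

Several other ideas are borrowed. The inefficiency of pricing complements separately goes back to Cournot (1838). Kang and Vasserman (2025) derive welfare bounds over classes of demand curves. Under a monotone hazard rate, a monopolist can earn a fraction $1/e$ of total surplus (see Dhangwatnotai, Roughgarden and Yan 2015), and this fact lies behind our first threshold. Li (2026) finds a related conflict in a monopoly with a log-concave value density: excluding consumers so as to raise consumer surplus lowers total surplus. To our knowledge, the take-rate thresholds for separation are new.

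## 3. MODEL SETUP

A platform $R$ hosts finitely many sellers in one product category. Sellers may differ in quality, location and information, but they share a unit cost $c>0$. The platform charges a commission rate $r\in(0,1)$. A seller breaks even before advertising at the price
$$k=\frac{c}{1-r},$$
and we use $r$ and $k\in(c,\infty)$ interchangeably. The platform may also host a competitive fringe that sells a generic product at price $k$.

Each consumer first decides whether to visit. She knows the commission and the advertising design and anticipates equilibrium prices. She can learn actual prices and her valuations only on the platform. A visitor buys exactly one unit, and her utility is her valuation less the price and any search costs. Valuations may have any joint distribution. She may inspect listings according to given click probabilities or by optimal search.

A consumer who stays away receives an outside option $\xi$, independent of her other characteristics. Let $N(u)$ be the mass of consumers with $\xi\le u$, so that $N(u)$ is traffic when visitors expect utility $u$. We assume that the total mass is finite and that $N$ is log-concave. Uniform, normal and logistic outside options qualify, as does a common outside option.

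An *advertising design* specifies the signals generated about each visitor, who sees them, the auction or other rule that determines payments, and what is displayed. Designs are indexed to the commission: monetary terms such as reserve prices scale with $1-r$, and product prices enter, if at all, through the markups $p_i-k$. Standard position auctions without reserve prices satisfy this automatically. Sellers can earn zero by staying out, and expected advertising revenue is nonnegative.

Each design comes with an equilibrium of the sellers' pricing and bidding game, which may be asymmetric or mixed. The selection, expressed in markups and scaled bids, does not vary with the commission. The menu $J$ of available designs is arbitrary, costs nothing to operate, and is the same for either owner. A *market* is a triple $(c,N,J)$.

The sellers' game in Zhang et al. (2025) is an example. Its designs are indexed by targeting precision, and a visitor who buys neither advertised product takes a generic product of value zero. Their payoffs correspond to the boundary case of $c=0$ and constant traffic.

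In the *Integrated Setup*, the platform chooses a design and a commission to maximize the sum of commission and advertising revenue. In the *Independent Setup*, an advertising firm $O$ chooses the design and keeps the advertising revenue, while the platform keeps the commissions. We consider three timings.

- **Fixed commission.** The commission stays at its integrated level, and $O$ chooses a design. Zhang et al. likewise use one commission in both setups.
- **Reset commission.** $O$ chooses a design, and $R$ then chooses a commission.
- **Committed commission.** $R$ chooses a commission, and $O$ then chooses a design, breaking ties in favor of $R$.

We consider markets in which the Integrated Setup has an optimum with positive profit. Our bounds hold for every such optimum and every subgame perfect equilibrium in which $R$ and $O$ use pure strategies. Following Zhang et al., subscripts $\Gamma$ and $\Delta$ denote the Integrated and Independent Setups.

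## 4. EQUILIBRIA BEFORE AND AFTER SEPARATION

We work backward, starting with the sellers (Section 4.1) and then turning to the integrated platform (Section 4.2) and the separated firms (Section 4.3). The appendix contains the proofs.

### 4.1. Sellers' Prices and Bids

**Lemma 1.** *For each design $j$ there are numbers $w_j$ and $m_j\ge a_j\ge 0$, independent of the commission, such that the average price paid is $p=k+m_j$, a visitor's expected utility is $u=w_j-p$, and advertising revenue per visitor is $(1-r)a_j$. Conversely, every finite list of such triples arises from some menu of designs.*

We call $w_j$ the *match value*. It is the expected value of the purchased product net of search costs. The number $m_j$ is the average markup, and $a_j$ is the part of it that advertising absorbs. Because every visitor buys, a higher commission shifts all prices equally and leaves the competition among sellers unchanged.

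Sales, commission revenue, advertising revenue and total seller profit are
$$S=pN(u),\qquad \pi_R=rS,\qquad \pi_O=(1-r)a_jN(u),\qquad \Pi=(1-r)(m_j-a_j)N(u).$$
The take rate is $r+(1-r)a_j/p$, the share of sales paid in commissions and advertising fees. Consumer surplus and social welfare are
$$CS=\int_{-\infty}^{u}N(\xi)\,d\xi,\qquad SW=CS+(p-c)N(u)=\int_{\xi\le u}(w_j-c-\xi)\,dN(\xi).\tag{1}$$

### 4.2. Design and Commission in the Integrated Setup

Under design $j$, the integrated platform's revenue per order is
$$g_j(k)=k+m_j-c-\frac{c}{k}(m_j-a_j).\tag{2}$$
The last term, $c(m_j-a_j)/k$, is the sellers' profit per order. Let $V_\Gamma$ be the platform's maximal profit and $T_\Gamma=V_\Gamma/S_\Gamma$ its take rate. Optimality means that
$$g_j(k)\,N(w_j-m_j-k)\le V_\Gamma\qquad\text{for all } j\in J,\ k>c.\tag{3}$$

Note that $g_j'\ge 1$. Raising $k$ by a dollar costs each visitor a dollar and earns the platform at least a dollar per order. The platform can therefore recapture any utility that a different design would give its visitors.

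### 4.3. Design and Commission in the Independent Setup

**Lemma 2.** *With a fixed commission, $S_\Delta\le S_\Gamma$. If $S_\Delta>0$, then $T_\Delta\ge T_\Gamma$.*

The advertising firm abandons the inherited design only for one that earns at least as much advertising revenue. The platform passed over that design, so it cannot also generate more sales.

With a reset commission this argument fails. Even if the advertising firm keeps the old design, the marketplace may raise its commission and erode advertising revenue. The next lemma bounds this erosion.

**Lemma 3.** *With a reset commission, there is a rate $\bar r\in[r_\Gamma,T_\Gamma]$, given by (A3), such that:*

*(i) $\pi_{O,\Delta}\ge (T_\Gamma-\bar r)S_\Gamma$ and $\pi_{R,\Delta}\le \bar rS_\Gamma$;*

*(ii) if $CS_\Delta>CS_\Gamma$, then $r_\Delta>\bar r$, $S_\Delta<S_\Gamma$ and $T_\Delta>T_\Gamma$.*

The rate $\bar r$ satisfies the first-order condition of a marketplace without advertising revenue, evaluated at the integrated price and sensitivity of traffic. Part (i) thus lets us compare the two setups as if both were run by such a marketplace.

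## 5. IMPACT OF SEPARATION ON CONSUMERS AND SOCIETY

Let $T^*=0.4608\ldots$ be the unique root in $(0,1)$ of $T^3-3T^2-T+1$. Under the assumptions of Section 3, our central result is as follows.

**Proposition 1.**

*(i) With a fixed commission and $T_\Gamma\le 1/e$, if $CS_\Delta>CS_\Gamma$ then $SW_\Delta<SW_\Gamma$.*

*(ii) With a reset commission and $T_\Gamma\le T^*$, if $CS_\Delta>CS_\Gamma$ then $SW_\Delta<SW_\Gamma$.*

*(iii) Both thresholds are sharp. Under either timing, for every $T<1$ above the corresponding threshold, there is a market with $T_\Gamma=T$ in which separation strictly raises both consumer surplus and social welfare.*

To see where $1/e$ comes from, suppose costs are negligible and the new design leaves sellers nothing. The integrated platform could have earned at least $1/e$ of the surplus from that design, so this surplus is at most $eV_\Gamma$. Before separation, the platform and the sellers together already earned $V_\Gamma/T_\Gamma$. A welfare gain therefore requires $T_\Gamma>1/e$.

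In general, sellers keep part of their margin under the new design, and the platform cannot collect the monopoly profit. The proof shows that the inequality $T_\Delta\ge T_\Gamma$ is enough to restore the same constant. With a reset commission, the marketplace itself takes back part of the consumers' gain, and the threshold is higher.

**Corollary 1.**

*(i) Under the timing and take-rate conditions of Proposition 1(i) or 1(ii), separation can raise social welfare only if $w_\Delta>w_\Gamma$ and $CS_\Delta\le CS_\Gamma$.*

*(ii) If $T_\Gamma\le 1/e$, any design and commission that raise both consumer surplus and social welfare must have a take rate below $T_\Gamma$, however they are chosen.*

Zhang et al. warn that an independent firm has weaker incentives to target well. Part (i) settles the welfare question in that case. Below the thresholds, a separation that does not improve match value cannot raise welfare, however much it lowers prices.

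The next result holds at every take rate and shows who pays for a gain to consumers.

**Proposition 2.** *Suppose the commission is fixed or reset, and $CS_\Delta>CS_\Gamma$. Let $L=\Pi_\Gamma-\Pi_\Delta$ be the sellers' loss and $C_\Gamma=cN(u_\Gamma)$ their production cost before separation. Then $L>0$, match value falls by at least $L/N(u_\Gamma)$, and*
$$CS_\Delta-CS_\Gamma\le V_\Gamma\ln\left(1+\frac{L}{C_\Gamma}\right).\tag{4}$$
*In particular, social welfare falls if $V_\Gamma\le C_\Gamma$. With a fixed commission, these statements hold without log-concavity, and in that larger class of markets (4) can hold with equality.*

Thus the pattern in Proposition 1 of Zhang et al. is general here: consumers gain only if sellers lose and matching deteriorates. Inequality (4) bounds the terms of this exchange using accounting data. If fees are 25% of sales and production costs are 60%, consumers receive less than 42 cents for each dollar that sellers lose.

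Neither the condition on consumers nor the restriction on timing can be dropped from Proposition 1.

**Proposition 3.**

*(i) For every $T\in(0,1/2)$, there is a market with $T_\Gamma=T$ in which separation raises social welfare with both a fixed and a reset commission.*

*(ii) For every $T\in(0,1)$, there is a market with $T_\Gamma=T$ in which separation with a committed commission raises both consumer surplus and social welfare.*

In part (i), the advertising firm adopts a design with better matches and higher markups, and sellers keep the gain. In part (ii), a higher commission would lead the advertising firm to switch to a design with thin markups, which shrinks the base on which commissions are charged. The marketplace keeps its commission low to prevent this.

Both examples rely on profits that sellers retain. We say that *full extraction* is available if, whenever the menu contains $(w,m,a)$, it also contains $(w,m,m)$. This is the case when sellers have no private information, reach consumers only through ads, and can be charged an entry fee for the auction.

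**Proposition 4.** *If full extraction is available, then $CS_\Delta\le CS_\Gamma$ and $SW_\Delta\le SW_\Gamma$ at every take rate and under all three timings.*

## 6. CONCLUSION

A platform's choice of commission reveals a good deal about advertising designs it never used. In our model, this yields a test of the claim that separation serves both consumers and society. The claim is false at take rates up to $1/e$ with a fixed commission, and up to $0.4608\ldots$ with a reset commission. No better test can be based on the take rate alone. The examples that establish sharpness have no advertising revenue before separation, so knowing the composition of the take may support stronger conclusions.

The test has limits. It does not apply if the platform held its commission below the profit-maximizing level, for instance because of a cap. It also relies on equal unit costs and on a purchase by every visitor. Gains from steering consumers to lower-cost producers, or from turning more visits into purchases, lie outside the model.

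## APPENDIX

**Notation.** We write subscripts $0$ and $1$ for $\Gamma$ and $\Delta$, and put $T=T_\Gamma$ and $V=V_\Gamma$. Shift utilities and scale $N$ so that $u_0=0$ and $N(0)=1$. Then $S_0=p_0$ and $V=Tp_0$. Let $d=u_1$ and $\lambda=N(d)$. Consumers gain exactly when $d>0$.

Seller profits are nonnegative, so $(1-T)p_0\ge c$ and $(1-T_1)p_1\ge c$. For a given design, the logarithmic derivative of the commission per order $rp$ with respect to $k$ is
$$H(r,p)=\frac1{k-c}-\frac1k+\frac1p=\frac{(1-r)^2}{rc}+\frac1p .$$

We use two auxiliary lemmas.

**Lemma A1.** *Let $n$ be log-concave on $\mathbb R$, and let $\phi$ be positive and differentiable on an interval $I$. Suppose $x^*$ maximizes $\phi n$ on $I$, with $n(x^*)>0$, and put $\eta=\phi'(x^*)/\phi(x^*)$. Then $n(x)\le n(x^*)e^{-\eta(x-x^*)}$ on $I$. If $I$ is open, this holds on $\mathbb R$.*

*Proof.* Take $x$ with $n(x)>0$. For small $\epsilon>0$, the point $x_\epsilon=x^*+\epsilon(x-x^*)$ lies in $I$. Concavity and optimality give
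$$\epsilon[\ln n(x)-\ln n(x^*)]\le \ln n(x_\epsilon)-\ln n(x^*)\le \ln\phi(x^*)-\ln\phi(x_\epsilon).$$
Divide by $\epsilon$ and let $\epsilon\to0$. ∎

We say that $\eta$ *supports* $N$ at $u$ if $N(u)>0$ and $N(u')\le N(u)e^{\eta(u'-u)}$ for all $u'$. Supporting slopes are nonincreasing in $u$. By Lemma A1, $\eta_0=g_0'(k_0)/V$ supports $N$ at $0$. If $r$ maximizes commission revenue for a given design and that revenue is positive, then $H(r,p)$ supports $N$ at the resulting utility.

**Lemma A2.** *Let $c=1$. Call $(r,p)$ admissible if $r\in(0,1)$ and $(1-r)p\ge1$, and define*
$$\Psi(r,p)=\frac{1/H(r,p)+p-1}{rp}.$$
*Suppose admissible pairs satisfy $H(r_1,p_1)\le H(\bar r,p_0)$ and $r_1p_1<\bar rp_0$. Then $r_1>\bar r$. If also $\bar r\le T^*$, then $\Psi(r_1,p_1)<\Psi(\bar r,p_0)$.*

*Proof.* Replace $p$ by the coordinate $z=rpH=r+(1-r)^2p$. Admissibility becomes $z\ge1$, and
$$H=z\cdot\frac{1-r}{r}\cdot\frac{1-r}{z-r},\qquad \Psi=1+\frac1z+\frac{z-1}{r}\cdot\frac{1-r}{z-r}.$$
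The factor $(1-r)/(z-r)$ is nonincreasing in $r$. Hence, at fixed $z$, the function $\Psi$ is nonincreasing in $r$, while $H$ decreases strictly from $\infty$ to $0$. At fixed $r$, the function $H$ decreases strictly in $z$.

Let $z_1$ and $z_0$ be the coordinates of the two pairs, and put $\eta=H(\bar r,p_0)$. The hypotheses give $z_1<z_0$. Holding $z=z_1$, lower $r_1$ to the value $r_2\le r_1$ at which $H=\eta$. This does not lower $\Psi$. Since $z_1<z_0$, we have $r_2>\bar r$, which proves the first claim.

It remains to compare two points on the curve $H=\eta$. With $\omega=(1-r)/r$, this curve is $1/p=\eta-\omega^2/(1+\omega)$. Its admissible points are those with $\omega^2/(1+\omega)<\eta\le\omega$. Along it, $\Psi$ equals
$$Q(\omega)=(2-\eta)(1+\omega)-\Big(\frac1\eta-1\Big)\omega^2,\qquad\text{with}\qquad Q'(\omega)=2-\eta+2\omega-\frac{2\omega}{\eta}.\tag{A1}$$
For fixed $\omega$, the derivative $Q'(\omega)$ is concave in $\eta$. At $\eta=\omega$ it equals $\omega>0$. At $\eta=\omega^2/(1+\omega)$ it equals
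$$\frac{\omega^3+2\omega^2-2\omega-2}{\omega(1+\omega)}=\frac{r^3-3r^2-r+1}{r(1-r)}.\tag{A2}$$
The cubic in $r$ decreases on $(0,1)$, so (A2) is nonnegative exactly when $r\le T^*$.

Let $\bar\omega$ and $\omega_2$ correspond to $\bar r$ and $r_2$, so that $\eta\le\omega_2<\bar\omega$. If $\bar r\le T^*$, concavity in $\eta$ gives $Q'(\bar\omega)>0$. Also $Q'(\eta)=\eta>0$, and $Q'$ is affine in $\omega$. Thus $Q$ increases strictly on $[\eta,\bar\omega]$, and
$$\Psi(r_1,p_1)\le Q(\omega_2)<Q(\bar\omega)=\Psi(\bar r,p_0).\qquad ∎$$

**Proof of Lemma 1.** Let seller $i$ have markup $x_i=p_i-k$, sales per visitor $q_i$ and advertising payment per visitor $(1-r)t_i$. Its profit per visitor is
$$((1-r)p_i-c)q_i-(1-r)t_i=(1-r)(x_iq_i-t_i).$$
A visitor pays $k$ plus a markup whichever product she buys, so $k$ does not affect her choices. Traffic does not respond to a seller's deviation, which consumers cannot see before visiting. The game in markups and scaled bids is therefore the same at every commission, up to a positive factor in sellers' payoffs.

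Let $w_j$, $m_j$ and $a_j$ be the equilibrium expectations of the valuation net of search costs, of $\sum_i x_iq_i$ and of $\sum_i t_i$. Voluntary participation gives $m_j\ge a_j$.

For the converse, give each triple its own pair of sellers at the ends of a unit Hotelling line, with misfit cost $m_j$ and ideal valuation $w_j+m_j/4$. Include a generic product of very low value. Design $j$ offers each seller in pair $j$ a listing that every visitor inspects, for a fee of $(1-r)a_j/2$ per visitor, and lists no other pair. Both sellers accepting and charging markup $m_j$ is an equilibrium. It generates $(w_j,m_j,a_j)$. ∎

**Proof of Lemma 2.** The advertising firm can keep the old design, so $\pi_{O,1}\ge\pi_{O,0}\ge0$. By (3), $r_0S_1+\pi_{O,1}\le r_0S_0+\pi_{O,0}$. Hence $S_1\le S_0$. If $S_1>0$, then $T_1=r_0+\pi_{O,1}/S_1\ge T$. ∎

**Proof of Lemma 3.** Choose money units so that $c=1$. Let $y=(1-T)p_0\ge1$, and let $b=(T-r_0)p_0$ be advertising revenue before separation. By (2),
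$$\eta_0=\frac{r_0+(1-r_0)y}{Tp_0}.$$
Since $r_0\le T$ and $y\ge1$,
$$H(T,p_0)=\frac{T+(1-T)y}{Tp_0}\le\eta_0\le\frac{r_0+(1-r_0)^2p_0}{r_0p_0}=H(r_0,p_0).$$
There is therefore a unique $\bar r\in[r_0,T]$ with
$$H(\bar r,p_0)=\eta_0.\tag{A3}$$

(i) We bound what the advertising firm earns by keeping the old design. Under that design, $H$ is the function
$$h(k)=\frac1{k-1}-\frac1k+\frac1{k+m_0},$$
which decreases strictly to zero. Let $k^*\ge k_0$ solve $h(k^*)=\eta_0$, and define
$$B(k)=\frac{k_0}{k}\,e^{-(k-k_0)h(k)}\qquad(k\ge k_0).$$
Because $-h'(k)\le(k-1)^{-2}$ and $k-k_0\le k-1$,
$$(\ln B)'=-\frac1k-h(k)-(k-k_0)h'(k)\le-\frac1{k+m_0}<0 .$$

Let $k'$ be the platform's reply to the old design. If $k'\le k_0$, advertising revenue is at least $b\ge bB(k^*)$. If $k'>k_0$, then $h(k')$ supports $N$ at $k_0-k'<0$. This implies $h(k')\ge\eta_0$, so $k'\le k^*$. It also implies $N(k_0-k')\ge e^{-(k'-k_0)h(k')}$. Advertising revenue is then
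$$b\,\frac{k_0}{k'}\,N(k_0-k')\ge bB(k')\ge bB(k^*).$$
In both cases, the advertising firm's optimality gives $\pi_{O,1}\ge bB(k^*)$.

Next, $(T-r_0)/T\le1-r_0$ and $r_0+(1-r_0)y\le y$. Thus $b\eta_0\le(1-r_0)y=y/k_0$. Using $e^{-x}\ge1-x$ and writing $r^*=1-1/k^*$, we obtain
$$bB(k^*)\ge\frac{k_0}{k^*}\Big(b-(k^*-k_0)\frac{y}{k_0}\Big)=\frac{k_0}{k^*}(b+y)-y=(T-r^*)p_0 .$$
Finally, $H(r^*,p_0+k^*-k_0)=H(\bar r,p_0)$, and $H(r,p)$ decreases strictly in both arguments. So $r^*\le\bar r$ and $\pi_{O,1}\ge(T-\bar r)p_0$. By (3),
$$\lambda r_1p_1=\pi_{R,1}\le V-\pi_{O,1}\le\bar rp_0.\tag{A4}$$

(ii) Let $d>0$. Then $\eta_1=H(r_1,p_1)>0$ supports $N$ at $d$, so $\eta_1\le\eta_0$ and $\lambda\ge e^{\eta_1d}>1$. By (A4), $r_1p_1<\bar rp_0$. The pair $(r_1,p_1)$ is admissible, and so is $(\bar r,p_0)$ because $\bar r\le T$. Lemma A2 gives $r_1>\bar r$. Hence $S_1\le\bar rp_0/r_1<p_0$, and
$$T_1=r_1+\pi_{O,1}/S_1>\bar r+(T-\bar r)=T.\qquad ∎$$

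**Proof of Proposition 1.**

(i) Let $d>0$. By Lemma 2, $T_1\ge T$. This is the only equilibrium property of the Independent Setup that we use.

*Step 1: raising the commission under the new design.* Put $k_T=c/(1-T)$ and $\hat k=c/(1-T_1)$, so that $\hat k\ge\max\{k_1,k_T\}$. Sellers' profit per order at $k_1$ is $c(p_1-\hat k)/\hat k\ge0$. Raising $k_1$ by $x\ge0$ multiplies it by $k_1/(k_1+x)\le\hat k/(\hat k+x)$. By (2),
$$g_1(k_1+x)\ge\Big(1-\frac{c}{\hat k+x}\Big)(p_1+x)\ge G(x):=\Big(1-\frac{c}{k_T+x}\Big)(p_1+x).$$
Let $n(x)=N(d-x)$. Then (3) gives $G(x)n(x)\le V$ for $x\ge0$.

*Step 2: an exponential bound on traffic.* The function $n$ is positive and continuous on $[0,d]$. Let $x^*$ maximize $Gn$ on that interval, and put $\sigma=G(x^*)/G'(x^*)>0$ and $K=n(x^*)e^{x^*/\sigma}$. Lemma A1 gives $n(x)\le Ke^{-x/\sigma}$ on $[0,d]$.

The function $G$ is a product of positive concave functions, so it is log-concave and $G(x)\le G(x^*)e^{(x-x^*)/\sigma}$. Therefore
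$$KG(x)e^{-x/\sigma}\le Tp_0\qquad\text{for all }x\ge0.\tag{A5}$$
Since $n(d)=1$, equation (1) gives $SW_1-SW_0=X-p_0$, where
$$X=\int_0^dn(x)\,dx+c\,n(d)+(p_1-c)n(0)\le K\big[p_1+(\sigma-c)(1-e^{-d/\sigma})\big].\tag{A6}$$

*Step 3: $X<p_0$.* Setting $x=0$ in (A5) gives $Kp_1\le p_0$. If $\sigma<c$, then (A6) gives $X<Kp_1\le p_0$.

If $\sigma=c$, note that $G'(0)/G(0)=H(T,p_1)>1/c$, because $(1-T)^2>T$ when $T\le1/e$. The left side of (A5) then increases strictly at $x=0$, so $X\le Kp_1<p_0$.

If $\sigma>c$, set $x=\sigma-c$ in (A5). With $s=c/\sigma\in(0,1)$ and $\tau=T/(1-T)<1$, this gives
$$K(p_1+\sigma-c)\,e^{\varphi(s)}\le Tp_0,\qquad \varphi(s)=s-1+\ln\frac{1-(1-\tau)s}{1+\tau s}.$$
We have $\varphi(0)=-1\ge\ln T$ and $\varphi(1)=\ln T$. Moreover,
$$\varphi'(s)=\frac{s\,[\,2\tau-1-\tau(1-\tau)s\,]}{(1-(1-\tau)s)(1+\tau s)}$$
can change sign on $(0,1)$ only from positive to negative. So $\varphi$ attains its minimum at an endpoint, and $\varphi\ge\ln T$ on $[0,1]$. By (A6), $X<K(p_1+\sigma-c)\le p_0$.

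(ii) Let $d>0$ and $c=1$, and keep the notation of the proof of Lemma 3. Since $\eta_1$ supports $N$ at $d$, log-concavity gives $N'\ge\eta_1N$ almost everywhere on $(0,d)$. Using $\eta_1\le\eta_0$,
$$CS_1-CS_0\le\frac{\lambda-1}{\eta_1}\le\frac{\lambda}{\eta_1}-\frac1{\eta_0}.$$
Adding the change in $(p-1)N$, and then using (A3) and (A4), we obtain
$$SW_1-SW_0\le\lambda r_1p_1\Psi(r_1,p_1)-\bar rp_0\Psi(\bar r,p_0)\le\bar rp_0\,[\Psi(r_1,p_1)-\Psi(\bar r,p_0)].$$
The hypotheses of Lemma A2 were verified in the proof of Lemma 3(ii), and $\bar r\le T\le T^*$. The right side is therefore negative.

(iii) Each example has two designs, labeled 0 and 1, and is realizable by Lemma 1. Only design 1 earns advertising revenue, so the advertising firm chooses it.

*Fixed commission.* Let $T>1/e$. Choose $E\in(1,eT)$ and $\sigma\in(0,E-1)$, and put $d=\sigma\ln(E/\sigma)$. Let $N(u)=0$ for $u<0$ and $N(u)=e^{\min\{u,d+1\}/\sigma}$ for $u\ge0$. For small $c$, put $k_0=c/(1-T)$ and take
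$$(w_0,m_0,a_0)=(1,\ 1-k_0,\ 0),\qquad (w_1,m_1,a_1)=(d+k_0+c,\ c,\ c).$$

Under design 0, nobody visits if $k>k_0$. For $k\le k_0$, the logarithmic derivative of profit is at least $(1-T)^2/(Tc)-1/\sigma>0$. The best commission is thus $T$, with price 1 and profit $T$. Under design 1, integrated profit is at most
$$\max_k\,ke^{(d+k_0-k)/\sigma}=Ee^{k_0/\sigma-1},$$
which is below $T$ for small $c$. So the platform chooses design 0, and $T_\Gamma=T$.

Separation raises consumer surplus by $\int_0^de^{u/\sigma}du=E-\sigma>1$. The firms' combined profit was $1-c$ and remains positive. Hence welfare rises.

*Reset commission.* Let $T>T^*$, $c=1$ and $\omega_0=(1-T)/T$. Expression (A2) is negative at $r=T$. We can therefore choose $\eta\in(\omega_0^2/(1+\omega_0),\ \omega_0)$ with $Q'(\omega_0)<0$ in (A1), and then $\omega_1\in(\eta,\omega_0)$ with $Q(\omega_1)>Q(\omega_0)$.

Let $(r_i,p_i)$ be the corresponding points of the curve $H=\eta$. Then $r_0=T<r_1$, and $m_i=p_i-1/(1-r_i)>0$. Along this curve $z=\eta rp$ decreases strictly in $r$, so $r_1p_1<r_0p_0$. Choose $\lambda>1$ such that
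$$r_0p_0\,\frac{Q(\omega_0)}{Q(\omega_1)}<\lambda r_1p_1<r_0p_0 .$$
Put $w_0=p_0$, $w_1=p_1+(\ln\lambda)/\eta$ and $a_0=0$. Let $N(u)=e^{\eta\min\{u,\bar u\}}$, where $\bar u=\max\{w_0,w_1\}$.

Under design $i$, commission revenue is strictly log-concave in $k$ and is maximized at $r_i$. The two maxima are $r_0p_0$ and $\lambda r_1p_1$. For small $a_1>0$, the integrated platform therefore chooses design 0, and $T_\Gamma=T$. After separation the outcome is design 1 with commission $r_1$. Utility rises from $0$ to $(\ln\lambda)/\eta$, and welfare rises from $r_0p_0Q(\omega_0)$ to $\lambda r_1p_1Q(\omega_1)$. ∎

**Proof of Corollary 1.** (i) If welfare rises, then $u_1\le u_0$ by Proposition 1. Suppose also that $w_1\le w_0$. Since $w_0-c-\xi>0$ for $\xi\le u_0$, equation (1) gives
$$SW_1\le\int_{\xi\le u_1}(w_0-c-\xi)\,dN(\xi)\le SW_0,$$
a contradiction.

(ii) The proof of Proposition 1(i) applies to every design and commission with $T_1\ge T$. ∎

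**Proof of Proposition 2.** By Lemmas 2 and 3, $T_1\ge T$. Neither Lemma 2 nor the argument below uses log-concavity.

Write $g=g_1(k_1)$ and $\theta=\lambda g/V\in(0,1]$. Since $g_1'\ge1$, inequality (3) gives $N(d-x)\le\min\{\lambda,V/(g+x)\}$ for $x\ge0$. Setting $x=d$ shows that $g+d\le V$. Hence
$$CS_1-CS_0\le\int_g^V\min\{\lambda,V/y\}\,dy=V(1-\theta+\ln\lambda).$$
Sellers' receipts after all fees satisfy
$$c\lambda+\Pi_1=\theta V\,\frac{1-T_1}{T_1}\le\theta V\,\frac{1-T}{T}=\theta(c+\Pi_0).$$
As $\Pi_1\ge\theta\Pi_1$, it follows that $\lambda\le\theta(1+L/c)$. Since $1-\theta+\ln\theta\le0$, we obtain (4), which forces $L>0$.

At $k_1+d$, the new design gives utility $0$, and sellers' profit per order is at most $\Pi_1/\lambda\le\Pi_1$. Inequality (3) then gives $w_1-c-\Pi_1\le V=w_0-c-\Pi_0$, that is, $w_1\le w_0-L$.

If $V\le c$, inequality (4) shows that consumers gain less than $L$. The combined profit of $R$ and $O$ is at most $V$, so welfare falls.

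For equality, start from any integrated outcome with $\Pi_0>0$. Put $\lambda=1+\Pi_0/c$, $p_1=p_0/\lambda=c/(1-T)$ and $d=V-V/\lambda$. Take a menu consisting of the old design and one with $m_1=a_1=p_1-k_0$ and $w_1=p_1+d$. Let $N(u)=0$ for $u<0$ and $N(u)=V/(V-\min\{u,d\})$ for $u\ge0$.

At any utility $u\ge0$, both designs earn at most $V-u$ per order, so (3) holds. At $r_0$, both earn advertising revenue $(T-r_0)p_0$, so the advertising firm may choose the new design. Then $L=\Pi_0$ and $CS_1-CS_0=V\ln\lambda$. ∎

**Proof of Proposition 3.** Let $c=(1-T)/T$, write $t=k-c$, and take $N(u)=e^{\min\{u,\bar u\}}$ with $\bar u>0$. A design with markup $m$ yields commission $t(1+m/(c+t))$ per order. We specify each design by $m$, $a$ and its utility as a function of $t$, which determines $w$. Throughout, $\epsilon>0$ is small.

Design 0 has $m=a=0$ and utility $1-t$. Its profit is uniquely maximized at $t=1$, where $r=T$, profit is 1 and welfare is 2. By (1), welfare under any given design is nonincreasing in $t$.

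(i) Here $c>1$. Let $\bar u=1$ and $1<\gamma<(c+1)/2$. Design 1 has $m=(c+1)\epsilon$, $a=\epsilon^2$ and utility $1-t-\gamma\epsilon$. By the envelope theorem, its maximal integrated profit is $1+(1-\gamma)\epsilon+o(\epsilon)<1$. So the integrated platform chooses design 0, while the advertising firm chooses design 1.

With a fixed commission, welfare becomes $e^{-\gamma\epsilon}(2+(c+1)\epsilon)>2$. With a reset commission, the first-order condition $1=H<1/t$ gives $t<1$, so welfare is at least as high.

(ii) Let $\gamma=2(c+1)/c$, $t_1=1-\epsilon$ and $\bar u=\epsilon-\gamma\epsilon^2+\epsilon^3$. Add two designs to design 0:

- Design 1 has $m=(c+1)\epsilon^2$, $a=\epsilon^3e^{\epsilon^3}$ and utility $1-t-\gamma\epsilon^2$.
- Design 2 has $m=a=\epsilon^3$ and utility $1-t-\gamma\epsilon^2+2\epsilon^3$.

Their integrated profits are at most $e^{-\gamma\epsilon^2}(1+\gamma\epsilon^2/2+O(\epsilon^3))$ and $e^{-\gamma\epsilon^2+3\epsilon^3}$, respectively. Both are below 1, so the integrated platform chooses design 0.

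The ratio of design 2's traffic to design 1's is below $e^{\epsilon^3}$ for $t<t_1$, equal to it at $t_1$, and above it for $t>t_1$. The advertising firm thus prefers design 1 for $t<t_1$ and design 2 for $t>t_1$. At $t_1$, design 1 yields commission revenue of at least
$$(1-\epsilon)(1+\epsilon^2)e^{\epsilon-\gamma\epsilon^2}=e^{-\gamma\epsilon^2}\big(1+\epsilon^2/2+O(\epsilon^3)\big).$$
This exceeds anything design 2 can yield. The platform therefore commits to some $t\le t_1$, and design 1 is chosen. Utility is at least $\epsilon-\gamma\epsilon^2>0$, and welfare is at least $e^{\epsilon-\gamma\epsilon^2}(2-\epsilon)=2+\epsilon+O(\epsilon^2)>2$. ∎

**Proof of Proposition 4.** The integrated optimum has $a_0=m_0$, so $\Pi_0=0$ and $V=p_0-c$. The platform could have used the full-extraction version of the new design, so $(p_1-c)\lambda\le V$. The firms' combined profit therefore does not rise, and it suffices to show that $d\le0$.

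With a fixed or reset commission, this follows from Proposition 2, since $L>0$ is impossible when $\Pi_0=0$.

With a committed commission, suppose $d>0$. The advertising firm's choice has $a_1=m_1$. Consider a deviation by the platform to $k_2=k_1+d$, with rate $r_2$. At $k_2$, design 1 gives utility $0$. We claim that the deviation earns the platform at least $r_2(k_2+m_1)$.

If design 1 remains optimal for the advertising firm, the claim follows from the tie-breaking rule. Otherwise the firm chooses some design 2, with utility $u_2$ and $a_2N(u_2)>a_1$. If $u_2<0$, log-concavity gives $N(u_2+d)\ge\lambda N(u_2)$. Then $a_2N(u_2+d)>a_1\lambda$, contradicting the firm's choice at $k_1$. So $N(u_2)\ge1$, and
$$r_2(k_2+m_2)N(u_2)\ge r_2\big(k_2+a_2N(u_2)\big)\ge r_2(k_2+m_1).$$
This proves the claim.

Let $f=r_1p_1>0$. The commission per order has slope at least 1 in $k$, so $f+d\le r_2(k_2+m_1)\le V$, where the last inequality follows from (3). Since $a_0=m_0$, we have $\eta_0=1/V$. Thus
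$$\lambda\le e^{d/V}<\frac{V}{V-d}\le\frac{f+d}{f}.$$
The deviation earns at least $f+d>\lambda f$, contradicting the optimality of $k_1$. ∎
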